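# Matrix Step Sizes and Semiconcave Criteria: Exact Conditions for the Almost Sure Convergence of the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the process $X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n$, where the $A_n$ are random positive definite matrices. The function $g\ge0$ has a Taylor remainder bounded from above by $L\|y-x\|^q$, with $1<q\le2$, and the errors have moments of order $q$. Neither continuity of $\nabla g$ nor monotonicity of the steps is assumed. Under the usual assumptions which make $g(X_n)$ converge, we prove that $\nabla g(X_n)\to0$ almost surely if four conditions hold: the steps have an infinite sum, their condition numbers are bounded, the bias tends to zero, and the errors satisfy a Kolmogorov series condition uniformly in the starting time. In dimension at least two, for prescribed deterministic extreme eigenvalues and error bounds, these four conditions are also necessary for convergence over the whole class.

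*Key Words and Phrases:* Stochastic approximation, matrix step size, semiconcave function, infinite variance

*AMS Subject Classifications.* Primary: 62L20; Secondary: 60G42, 90C15.

## 1 Introduction

To find a stationary point of a function $g:\mathbb R^p\to\mathbb R$ from noisy evaluations of its gradient, one may use the process

$$X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n,\tag{1}$$

where $V_n$ is the error and $A_n$ is a positive definite matrix computed from the past.

Theorem 1 of Monnez (2006) on this process has two parts. The first gives the convergence of $g(X_n)$, and the only regularity it requires is an upper bound on the Taylor remainder of $g$, that is, semiconcavity. The second gives $\nabla g(X_n)\to0$. It requires a further assumption on the unknown path, called H1c, which is checked through the uniform continuity of $\nabla g$.

Continuity has the same role in other work. Bertsekas and Tsitsiklis (2000) use a Lipschitz gradient. Patel, Zhang and Tian (2022) allow matrix steps and infinite variance, with a locally Hölder gradient, and obtain stationarity when the iterates do not diverge. Dasgupta, Mahajan and So (2022) treat random diagonal steps for the $k$-means criterion of a density. Khanh, Mordukhovich and Tran (2022) remark, in a deterministic setting, that the classical proof of $\nabla g(X_n)\to0$ needs more than the one-sided bound. For nonsmooth functions, known conclusions concern cluster points (Davis et al., 2020) or averages of subgradients (Bolte, Pauwels and Ríos-Zertuche, 2020), or they rest on vanishing variances (Wang, Aravena and Petra, 2023).

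We determine here when semiconcavity alone is enough. Theorem 1 replaces H1c by two conditions on the errors and the steps. It also weakens the quadratic remainder and the second moments to any order $q\in(1,2]$. Theorem 5 allows an arbitrary local modulus of semiconcavity, on bounded paths along which $g$ converges. Theorem 6 shows that, for $p\ge2$, the conditions of theorem 1(b) are exact in terms of deterministic extreme eigenvalues and error bounds. We know of no published result of this kind.

We work on a probability space $(\Omega,\mathcal A,P)$ with a filtration $(T_n)$ for which $X_1$, $A_n$ and $V_{n-1}$ are $T_n$-measurable. Norms are Euclidean for vectors and spectral for matrices, and $\lambda_{\min}$ is the smallest eigenvalue. Assumptions on random quantities are meant almost surely (a.s.), and finite bounds may depend on the outcome.

## 2 First almost sure convergence theorem

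### 2.1 Assumptions and theorem

Fix $q\in(1,2]$ and denote

$$G_n=\nabla g(X_n),\quad a_n=\|A_n\|,\quad b_n=E[V_n\mid T_n],\quad U_n=A_n(V_n-b_n),\quad v_n=E[\|U_n\|^q\mid T_n].$$

The labels H1, H2 and H4 follow Monnez (2006).

(H1a) $g\ge0$.

(H1b) There is $L>0$ such that $g(y)-g(x)\le\langle\nabla g(x),y-x\rangle+L\|y-x\|^q$ for all $x,y$.

The function $g$ need not be differentiable: $\nabla g$ stands for any Borel map satisfying H1b. For example, $g$ may be a minimum of finitely many functions with $(q-1)$-Hölder gradients, $\nabla g(x)$ being the gradient of one that attains the minimum at $x$.

(H2) There are nonnegative adapted sequences $(B_n)$, $(C_n)$ with $\sum(B_n+C_n)<\infty$ and
$$\|A_n^{1/2}b_n\|^2+v_n\le B_ng(X_n)+C_n.$$

(H4a) $A_n$ is symmetric and positive definite.

(H4b) $a_n\le1/(2L)$ for all $n$ if $q=2$, and $\sum a_n^{q/(2-q)}<\infty$ if $q<2$.

(H4c) $\sum a_n=\infty$.

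(H4d) $\sup_n a_n/\lambda_{\min}(A_n)<\infty$.

For $q=2$, all these assumptions follow from those of Monnez. In place of H1c we suppose:

(H5a) $b_n\to0$.

(H5b) $\displaystyle\sup_n\sum_{k\ge n}\frac{v_k}{(a_n+\dots+a_k)^q}<\infty$.

For a fixed $n$, the series in H5b is that of the strong law of large numbers of Kolmogorov and Chow (1965). We ask for a bound independent of $n$. Section 5 gives a simple sufficient condition.

To cover continuous and discontinuous gradients in one statement, we also use a weaker form of H5.

(H5') There is an adapted sequence $r_n\ge0$ such that, with $t_{n,l}=r_n+a_n+\dots+a_{l-1}$,

- (a) $\sup_{l>n}t_{n,l}^{-1}\sum_{k=n}^{l-1}a_k\|b_k\|\to0$ as $n\to\infty$;
- (b) $\sup_n\sum_{k\ge n}v_k/t_{n,k+1}^q<\infty$;
- (c) for every $M>0$, $\sup\{\|G_l-G_n\|:l>n,\ \|X_l-X_n\|<Mr_n\}\to0$ as $n\to\infty$, where $\sup\emptyset=0$.

For $r_n=0$, condition (c) is void and H5' reduces to H5a, b.

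**Theorem 1** *(a) Under H1a, b, H2 and H4a, b, the sequence $g(X_n)$ and the series $\sum\|A_n^{1/2}G_n\|^2$ converge a.s.*

*(b) If in addition H4c, d and H5a, b hold, then $\nabla g(X_n)\to0$ a.s.*

*(c) More generally, under the assumptions of (a) and H4c, d, we have $\nabla g(X_n)\to0$ a.s. if and only if H5' holds.*

Part (a) is a routine extension of Monnez's argument. The necessity in (c) is elementary, and shows that no case of his theorem is lost. The substantial converse is theorem 6. His other conclusions follow at once from $G_n\to0$: we have $\|A_n^{1/2}G_n\|^2/a_n\to0$, and $\nabla g$ vanishes at every cluster point of $(X_n)$ at which it is continuous.

### 2.2 Lemmas

If $x$ is $T_k$-measurable and $E[Y\mid T_k]=0$, then

$$E[\|x+Y\|^q\mid T_k]\le\|x\|^q+2E[\|Y\|^q\mid T_k].\tag{2}$$

This is the inequality of von Bahr and Esseen (1965). It holds for vectors because $x\mapsto\|x\|^{q-2}x$ is $(q-1)$-Hölder with constant $2^{2-q}$.

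The first lemma says that a martingale has a definite chance of never falling far below its running maximum. Its proof uses a discrete version of the martingales of Azéma and Yor (1979).

**Lemma 2** *Let $(\eta_k)_{k\ge m}$ satisfy: $\eta_k$ is $T_{k+1}$-measurable, $E[\eta_k\mid T_k]=0$, and $\sum_kE[\|\eta_k\|^q\mid T_k]\le v$ for a constant $v$.*

*(a) For $M>0$, $P(\sup_l\|\sum_{k=m}^{l}\eta_k\|>M)\le2v/M^q$.*

*(b) If the $\eta_k$ are real and $\gamma>0$, then*
$$P\Big(\sum_{k=j}^{l}\eta_k\ge-\gamma\ \text{ for all } m\le j\le l\Big)\ge\exp\Big(-\frac{8v}{(q-1)\gamma^q}\Big).$$

**Proof.** Part (a) follows from (2) and Doob's inequality.

In (b) we may take $\gamma=1$. Define
$$Z_m=1,\qquad Z_k^*=\max_{m\le j\le k}Z_j,\qquad Z_{k+1}=Z_k+1_{\{Z_k>0\}}Z_k^*\eta_k.$$
By induction, $(Z_k)$ is a martingale in $L^q$. Put $Q_k=|Z_k|^q+(Z_k^*-Z_k)^q$ and $s_k=E[|\eta_k|^q\mid T_k]$. We have $(Z_k^*)^q\le2Q_k$ and $Z^*_{k+1}-Z_{k+1}=(Z_k^*-Z_{k+1})^+$. Hence (2) gives
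$$E[Q_{k+1}\mid T_k]\le Q_k+4(Z_k^*)^qs_k\le e^{8s_k}Q_k.$$
So $Q_k\exp(-8\sum_{m\le j<k}s_j)$ is a supermartingale, and $E|Z_k|^q\le e^{8v}$. By Hölder's inequality,
$$1=EZ_k\le e^{8v/q}P(Z_k>0)^{1-1/q}.$$

The events $\{Z_k>0\}$ decrease, so their intersection has probability at least $e^{-8v/(q-1)}$. On it, $Y_k=Z_k/Z_k^*$ lies in $(0,1]$ and $Y_{k+1}\le Y_k+\eta_k$. Thus $\sum_{k=j}^l\eta_k\ge Y_{l+1}-Y_j>-1$. ■

Write $\operatorname{cone}(e_1,\dots,e_i)$ for the set of linear combinations of $e_1,\dots,e_i$ with nonnegative coefficients.

**Lemma 3** *Let $(e_j)_{j\ge1}$ be unit vectors of $\mathbb R^p$ and $c>0$. There is an $i\ge1$ such that*
$$e_{i+1}+c\sum_{j\le i}2^{-j}e_j\in\operatorname{cone}(e_1,\dots,e_i).$$

**Proof.** Choose $m$ such that $e_1,\dots,e_m$ span the same space as the whole sequence. The set $\{\sum_{j\le m}c_je_j:|c_j|\le c2^{-j}\}$ is a neighbourhood of $0$ in this space. By compactness of the sphere, it contains $e_{i+1}-e_k$ for some $m\le k\le i$. This $i$ has the required property. ■

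For the main lemma, let $\mathcal U\subset\mathbb R^p$ be a Borel set. Let $\mu:\mathbb R^+\to\mathbb R^+$ be nondecreasing, with $\mu(0+)=0$, and such that

$$g(y)-g(x)\le\langle\nabla g(x),y-x\rangle+\|y-x\|\,\mu(\|y-x\|),\qquad x,y\in\mathcal U.\tag{3}$$

For $s>0$ put
$$\ell_n(s)=\sup\{a_n+\dots+a_{l-1}:\ l\ge n,\ \|G_k\|>s\text{ for }n\le k<l\}.$$
Let $\Omega_0$ be the event where all the $X_n$ lie in $\mathcal U$, the sequence $(G_n)$ is bounded, and $\ell_n(s)\to0$ for every $s>0$.

**Lemma 4** *Assume (3), H4a, c, d and H5'. Assume also that either $\mu(r)=Lr^{q-1}$, or $r_n=0$ for all $n$. Then $G_n\to0$ a.s. on $\Omega_0$.*

On $\Omega_0$ a large gradient must quickly become small. We show that, with a conditional probability bounded below, it first passes through a smaller nonzero value with a new direction. Lemma 3 forbids this from happening indefinitely. Compactness of the sphere plays a related role in the bound of Manselli and Pucci (1991) on the length of steepest descent curves.

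**Proof.** *1) Localization.* Suppose the conclusion false. For $K\ge1$, let $\Omega_K$ be the part of $\Omega_0$ where $\sum a_n=\infty$ and, for all $n$,
$$\|G_n\|\le K,\qquad a_n\le K\lambda_{\min}(A_n),\qquad\sum_{k\ge n}v_k/t_{n,k+1}^q\le K.$$
Fix $K$ and $\epsilon\in(0,1)$ such that $\Omega_K\cap\{\limsup\|G_n\|>\epsilon\}$ has positive probability.

For $0<\delta<1$, let $\Gamma_N(\delta)$ be the part of $\Omega_K$ where, for all $l>n\ge N$,

$$\ell_n(\delta)\le\delta,\qquad\sum_{k=n}^{l-1}a_k\|b_k\|\le\delta t_{n,l},\qquad\|G_l-G_n\|>\delta\ \Rightarrow\ r_n\le\delta\|X_l-X_n\|.\tag{4}$$

These events increase with $N$ and with $\delta$. By H5', their union over $N$ is $\Omega_K$ up to a null set.

Call a list $(u_1,\dots,u_i)$ of nonzero deterministic vectors *admissible* if there is a constant $C\ge1$ with the following property. For every $\delta\in(0,1)$ there are integers $n=n_1<\dots<n_i=m$ and an event $H\in T_m$ such that
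$$P(H)>0,\qquad P(\Gamma_n(\delta)\mid H)\ge1-\delta,$$
and such that on $H$ we have $\|G_{n_j}-u_j\|\le\delta$ for $j\le i$ and, with $\theta=a_n+\dots+a_{m-1}$,

$$\max_{j\le i}\|X_{n_j}-X_n\|\le C\theta,\qquad g(X_n)-g(X_m)\ge\frac\theta C,\qquad\min_{n\le k\le m}\|G_k\|\ge\frac1C.\tag{5}$$

*2) There is an admissible list of length one.* Given $\delta$, choose $N$ such that $\Gamma_N(\delta)\cap\{\limsup\|G_n\|>\epsilon\}$ has positive probability. By Lévy's zero-one law, $P(\Gamma_N(\delta)\mid T_n)\to1$ a.s. on $\Gamma_N(\delta)$. Hence, for some $n\ge N$, the event
$$\{\epsilon<\|G_n\|\le K,\ P(\Gamma_N(\delta)\mid T_n)\ge1-\delta\}$$
has positive probability. So does its intersection with $\{\|G_n-u^\delta\|\le\delta\}$, for a suitable vector $u^\delta$ with $\epsilon\le\|u^\delta\|\le K$. Any cluster point $u_1$ of $u^\delta$ as $\delta\to0$ is admissible, with $m=n$, $\theta=0$ and $C=1/\epsilon$.

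*3) The extension property.* Let $(u_1,\dots,u_i)$ be admissible with constant $C$. Put
$$\mathcal C=\operatorname{cone}(u_1,\dots,u_i),\qquad e=\sum_{j\le i}2^{-j}\frac{u_j}{\|u_j\|}.$$
We claim that there is an admissible list $(u_1,\dots,u_i,u)$ with

$$\frac{u}{\|u\|}+\frac{e}{4K}\notin\mathcal C.\tag{6}$$

Starting from step 2, this claim yields an infinite sequence that contradicts lemma 3. It remains to prove the claim.

By Carathéodory's theorem, every $y\in\mathcal C$ is a nonnegative combination of linearly independent generators. So $\mathcal C$ is closed, and there is $R\ge1$ such that every $y\in\mathcal C$ can be written $\sum\alpha_ju_j$ with $\alpha_j\ge0$ and $\sum\alpha_j\le R\|y\|$. Define
$$s=\frac1{12KC^2R},\qquad w=\frac{s}{2K}e,\qquad\gamma=\frac{s^2}{6K},\qquad\rho=\exp\Big(-\frac{32K^3}{(q-1)\gamma^q}\Big),$$
$$M=(96K/\rho)^{1/q},\qquad C_1=C+2K+1+2M.$$

None of these depends on $\delta$. Take $\delta<\min(s,\rho/4,1/(2C_1))$, to be reduced further below, and take the corresponding $n_1,\dots,n_i$ and $H$. Write $P_H=P(\cdot\mid H)$, $t_k=t_{n,k}$ and
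$$\tau=\inf\{k>m:\|G_k\|\le s\}.$$
On $H$ we have $\|G_k\|>s$ for $n\le k<\tau$. On $H\cap\Gamma_n(\delta)$, it follows from (4) and $\sum a_k=\infty$ that $\tau<\infty$ and $t_\tau-r_n\le\delta$.

*4) An event with favourable errors.* For $k\ge m$, let $I_k$ be the indicator of the $T_k$-measurable event
$$\Big\{\|G_k\|\le K,\ \sum_{j=n}^kv_j/t_{j+1}^q\le K\Big\},$$
and let $\zeta_k=I_kU_k/t_{k+1}$. Under $P_H$ these are martingale differences, with $\sum E[\|\zeta_k\|^q\mid T_k]\le K$.

Apply lemma 2(b) with $v=4K^3$. With $P_H$-probability at least $\rho$, all sums of $\langle G_k+w,\zeta_k\rangle$ over intervals of indices are at least $-\gamma$. By lemma 2(a) and Markov's inequality, each of the variables
$$\sup_l\Big\|\sum_{k=m}^l\zeta_k\Big\|,\qquad\sup_l\Big|\sum_{k=m}^l\big(\|\zeta_k\|-E[\|\zeta_k\|\mid T_k]\big)\Big|,\qquad\Big(\sum_{k\ge m}\|\zeta_k\|^q\Big)^{1/q}$$
exceeds $M$ with $P_H$-probability at most $8K/M^q=\rho/12$.

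Let $J$ be the part of $H\cap\Gamma_n(\delta)$ where these four bounds hold. Then $P_H(J)\ge\rho/2$, and every $I_k$ equals $1$ on $J$.

In the rest of this step and in step 5 we work on $J$. We put $t=t_\tau$, and sums over $k$ run from $m$ to $\tau-1$ unless otherwise indicated. The identity
$$\sum t_{k+1}x_k=t_m\sum x_k+\sum_{j=m}^{\tau-1}a_j\sum_{k=j}^{\tau-1}x_k$$
gives

$$\sum\langle G_k+w,U_k\rangle\ge-\gamma t,\qquad\Big\|\sum U_k\Big\|\le2Mt,\qquad\sum\big(\|U_k\|-E[\|U_k\|\mid T_k]\big)\le2Mt.\tag{7}$$

We also have $\sum\|U_k\|^q\le(Mt)^q$.

Put $d=X_n-X_\tau$ and $D=g(X_n)-g(X_\tau)$. By (4), (5) and (7), $\|d\|\le C_1t$. Since $\|G_\tau-G_n\|\ge1/C-s>\delta$, (4) gives $r_n\le\delta C_1t$. Consequently
$$t\le2(t-r_n)\le2\delta.$$

From now on, $o(t)$ denotes a quantity bounded in absolute value by $t$ times a deterministic function of $\delta$ that tends to $0$ with $\delta$. Thus $r_n=o(t)$. The remainder in (3) between any two of the points $X_{n_1},\dots,X_{n_i},X_\tau$ is also $o(t)$.

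With $\Delta_k=X_{k+1}-X_k$, we have moreover

$$\sum\|\Delta_k\|\,\mu(\|\Delta_k\|)\le C_1t\,\mu(C_1t)=o(t).\tag{8}$$

If $\mu(r)=Lr^{q-1}$, this follows from Minkowski's inequality, which gives $(\sum\|\Delta_k\|^q)^{1/q}\le(K+1+M)t$. If the sequence $(r_k)$ is zero, the definition of $\Omega_K$ gives $v_k\le Ka_k^q$, so $E[\|U_k\|\mid T_k]\le Ka_k$. Then (7) gives $\sum\|\Delta_k\|\le C_1t$, and (8) follows again.

*5) Position of $G_\tau$.* For $m\le k<\tau$,
$$\langle G_k+w,A_kG_k\rangle\ge\frac{a_k}K\|G_k\|\Big(\|G_k\|-\frac s2\Big)\ge3\gamma a_k.$$
Apply (3) to each step of the path, and use (4), (7) and (8). Between times $m$ and $\tau$, the function $g+\langle w,\cdot\rangle$ decreases by at least $3\gamma(t-r_n-\theta)-\gamma t-o(t)$. By (5), it decreases by at least $\theta/C-sC\theta$ between times $n$ and $m$. Since $sC+3\gamma\le1/(2C)$, we obtain

$$D+\langle w,d\rangle\ge\frac\theta{2C}+2\gamma t-o(t).\tag{9}$$

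Next, add the inequalities (3) for $(x,y)=(X_n,X_{n_j})$ and $(x,y)=(X_{n_j},X_\tau)$:
$$\langle G_{n_j},d\rangle\le D+\langle G_n-G_{n_j},X_{n_j}-X_n\rangle+o(t).$$
Hence $\langle u_j,d\rangle\le D+2KC\theta+o(t)$ for $j\le i$. As $3Rs=1/(4KC^2)$, it follows that

$$\langle y,d\rangle\le D^++\frac\theta{2C}+o(t)\qquad\text{for all }y\in\mathcal C\text{ with }\|y\|\le3s.\tag{10}$$

Taking $y=w$ and using (9), we get $D+D^+\ge2\gamma t-o(t)$. So $D\ge\gamma t/2$ when $\delta$ is small.

Inequality (3) for $(x,y)=(X_\tau,X_n)$ reads

$$\langle G_\tau,d\rangle\ge D-o(t).\tag{11}$$

Put $C'=4C_1/\gamma$. Since $\|d\|\le C_1t$, (11) gives $\|G_\tau\|\ge1/C'$ when $\delta$ is small.

Finally, let $y$ be the projection of $2G_\tau+w$ on $\mathcal C$. Then $\|y\|\le3s$, and (9), (10), (11) give
$$\langle2G_\tau+w-y,d\rangle\ge2D+\langle w,d\rangle-D-\frac\theta{2C}-o(t)\ge2\gamma t-o(t).$$

For small $\delta$, we have therefore proved the following two statements on $J$.

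- (i) Condition (5) holds for the times $n_1,\dots,n_i,\tau$, with $C'$ in place of $C$ and $t-r_n\in[t/2,t]$ in place of $\theta$.
- (ii) The distance from $2G_\tau+w$ to $\mathcal C$ is at least $1/C'$.

*6) Choice of $u$.* Partition the ball $\{\|x\|\le s\}$ into finitely many Borel sets $Q$ of diameter at most $\delta$. The events
$$H\cap\{\tau=l\}\cap\{\text{(i) and (ii) hold}\}\cap\{G_l\in Q\}$$
are disjoint and cover $J$, and each belongs to the corresponding $T_l$. Their total $P_H$-probability is at least $\rho/2$, whereas $P_H(\Gamma_n(\delta)^c)\le\delta$. So one of them, $H'$, has positive probability and satisfies
$$P(\Gamma_n(\delta)\mid H')\ge1-2\delta/\rho.$$

Let $u^\delta$ be a value taken by $G_\tau$ on $H'$, and let $u$ be a cluster point of $u^\delta$ as $\delta\to0$. Since $\rho$ and $C'$ do not depend on $\delta$, the list $(u_1,\dots,u_i,u)$ is admissible with constant $C'$. Moreover $1/C'\le\|u\|\le s$, and $2u+w\notin\mathcal C$ by (ii). Now $e\in\mathcal C$ and
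$$2u+w=2\|u\|\Big(\frac u{\|u\|}+\frac e{4K}\Big)+\frac{s-\|u\|}{2K}\,e.$$
This proves (6). ■

### 2.3 Proof of the theorem

**Proof.** Put $z_n=\|A_n^{1/2}(G_n+b_n)\|$. Then
$$2\langle G_n,A_n(G_n+b_n)\rangle=\|A_n^{1/2}G_n\|^2+z_n^2-\|A_n^{1/2}b_n\|^2.$$
By (2), $E[\|X_{n+1}-X_n\|^q\mid T_n]\le a_n^{q/2}z_n^q+2v_n$.

We also have $La_n^{q/2}z_n^q\le z_n^2/2+c_n$. If $q=2$, this holds with $c_n=0$, by H4b. If $q<2$, it holds with $c_n=(2L)^{2/(2-q)}a_n^{q/(2-q)}$, as one sees by comparing $z_n^{2-q}$ with $2La_n^{q/2}$. In both cases $\sum c_n<\infty$, and H1b gives
$$E[g(X_{n+1})\mid T_n]\le g(X_n)-\tfrac12\|A_n^{1/2}G_n\|^2+\tfrac12\|A_n^{1/2}b_n\|^2+2Lv_n+c_n.$$

We now use the lemma of Robbins and Siegmund (1971): if nonnegative adapted variables satisfy $E[Y_{n+1}\mid T_n]\le(1+\alpha_n)Y_n+\alpha_n'-Z_n$ with $\sum(\alpha_n+\alpha'_n)<\infty$ a.s., then $Y_n$ and $\sum Z_n$ converge a.s. With H1a and H2, this proves (a).

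Assume now H4c, d. Applying H1b to a unit step in the direction $-\nabla g(x)$ gives $\|\nabla g(x)\|\le g(x)+L$. So $(G_n)$ is bounded. By (a) and H4d,
$$\ell_n(s)\le s^{-2}\sum_{k\ge n}a_k\|G_k\|^2\to0.$$
Lemma 4, with $\mathcal U=\mathbb R^p$ and $\mu(r)=Lr^{q-1}$, gives the sufficiency in (c). The case $r_n=0$ is (b).

For the necessity in (c), note that (a), H2 and H4d imply
$$\varepsilon_n=\sum_{k\ge n}(v_k+a_k\|b_k\|^2)\to0.$$
If $r_n>0$, the Cauchy–Schwarz inequality bounds the supremum in H5'(a) by $(\varepsilon_n/r_n)^{1/2}$. The series in H5'(b) is at most $\varepsilon_n/r_n^q$. Hence, if $G_n\to0$, H5' holds with $r_n=1$. ■

The same two bounds verify H5' directly when $\nabla g$ is uniformly continuous. It suffices to take a deterministic sequence $r_n\to0$ slowly enough that $\varepsilon_n/r_n^2\to0$ a.s.

## 3 Second almost sure convergence theorem

We now ask for no particular order of the remainder, and for no lower bound on $g$. Suppose:

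(H1b') On every ball $\mathcal U$, the Borel map $\nabla g$ is bounded and (3) holds for some modulus $\mu$, which may depend on $\mathcal U$.

(H2') $\sum v_n<\infty$.

(H4b') $a_n\to0$.

H1b' holds for the sum of a $C^1$ function and a concave function, and for a minimum of finitely many $C^1$ functions.

**Theorem 5** *Under H1b', H2', H4a, b', c, d and H5a, b, we have $\nabla g(X_n)\to0$ a.s. on the event where $(X_n)$ is bounded and $g(X_n)$ converges. In particular, this holds on the event where $X_n$ converges.*

**Proof.** Fix a ball $\mathcal U$, and work on the event where $(X_n)$ stays in $\mathcal U$ and $g(X_n)$ converges. By lemma 4 with $r_n=0$, it is enough to prove that $\ell_n(s)\to0$ for every $s>0$.

A series of martingale differences $\eta_k$ converges a.s. on the event $\{\sum E[|\eta_k|^q\mid T_k]<\infty\}$ (Chow, 1965). Hence the series
$$\sum\langle G_k,U_k\rangle\qquad\text{and}\qquad\sum\big(\|U_k\|-E[\|U_k\|\mid T_k]\big)$$
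converge. By H5b, $E[\|U_k\|\mid T_k]=O(a_k)$. It follows that $U_k\to0$ and $X_{k+1}-X_k\to0$.

Suppose that $\ell_n(s)>h>0$ for infinitely many $n$. For such $n$ large enough, H4b' gives an $l$ with $h<a_n+\dots+a_{l-1}\le2h$ and $\|G_k\|>s$ for $n\le k<l$. The lengths $\sum_{k=n}^{l-1}\|X_{k+1}-X_k\|$ are bounded, so the corresponding sums of remainders in (3) tend to $0$. Let $\kappa$ be the supremum in H4d. Summing (3) and using H5a, we obtain
$$g(X_l)-g(X_n)\le-hs^2/\kappa+o(1).$$
This contradicts the convergence of $g(X_n)$. ■

## 4 Converse theorem

Fix $p\ge2$, $q\in(1,2]$ and $L>0$. Let $0<a_n'\le a_n$, $\beta_n\ge0$ and $\sigma_n\ge0$ be deterministic sequences such that $(a_n)$ satisfies H4b and
$$\sum(a_n\beta_n^2+a_n^q\sigma_n^q)<\infty.$$
Let $\mathcal P$ be the class of all processes (1) that satisfy H1a, b, H4a and
$$\lambda_{\min}(A_n)=a_n',\qquad\|A_n\|=a_n,\qquad\|b_n\|\le\beta_n,\qquad E[\|V_n-b_n\|^q\mid T_n]\le\sigma_n^q.$$
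They all satisfy H2, so $g(X_n)$ converges a.s. for each of them.

**Theorem 6** *We have $\nabla g(X_n)\to0$ a.s. for every process in $\mathcal P$ if and only if*

$$\sum a_n=\infty,\qquad\sup_n\frac{a_n}{a'_n}<\infty,\qquad\beta_n\to0,\qquad\sup_n\sum_{k\ge n}\Big(\frac{a_k\sigma_k}{a_n+\dots+a_k}\Big)^q<\infty.\tag{12}$$

*If (12) fails, then $\mathcal P$ contains a process with deterministic matrices, and with $g$ bounded, Lipschitz and $C^\infty$, for which $P(\limsup\|\nabla g(X_n)\|>0)\ge2/3$.*

Thus one subsequence along which the condition numbers tend to infinity, however sparse, destroys the guarantee. The Robbins–Monro conditions are not sufficient either, even for scalar steps and centred errors of bounded variance. Indeed, if $\sigma_n=1$ and the steps contain arbitrarily long runs with $a_{k+1}=2a_k$, the last condition in (12) fails. In particular, H1c cannot simply be deleted from Monnez's theorem.

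As in Patel and Berahas (2022), we build $g$ around a prescribed path. The errors in the last case are rare jumps, as in the classical proof that Kolmogorov's criterion is sharp.

**Proof.** Sufficiency follows from theorem 1(b). For necessity we may take $p=2$, since further coordinates can be left inactive. Let $c>0$ satisfy $14c\le\min(1,L)$.

Suppose first that $\sum a_n<\infty$. Reduce $c$ so that $c\sum a_n\le1$. Take $g(x,y)=c(1+\sin y)$, $X_1=0$, $A_n=\operatorname{diag}(a_n',a_n)$ and $V_n=0$. Then $\|G_n\|\ge c\cos1$ for all $n$.

Suppose now that $\sum a_n=\infty$ and that (12) fails. After reducing $c$ if necessary, we are in one of the following cases, and we fix one.

1. $\sup a_n/a_n'=\infty$.
2. $\limsup\beta_n>2c$.
3. $\kappa=\sup a_n/a_n'<\infty$, and the last supremum in (12) is infinite.

In case 3 the last series in (12) is finite for each $n$, so its upper limit as $n\to\infty$ is infinite.

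*The path.* We construct indices $1=n_0<n_1<\cdots$ and points $z_k=(0,y_k)$ with $0=y_1<y_2<\cdots$. Put
$$\epsilon_k=c\sum_{i:\,n_i\le k}2^{-i}e^{y_{n_i}-y_k}\in(0,2c],\qquad A_k=\operatorname{diag}(a_k',a_k),\qquad y_{k+1}=y_k+a_k\epsilon_k,$$
with one exception in case 1, described below.

Once $n_{i-1}$ is chosen, this recursion would send $y_k$ to infinity if no further index were added, because $\sum a_k=\infty$. We can therefore choose $n_i$ with $y_{n_i}\ge y_{n_{i-1}}+3$ and with the following property.

- In case 1, $a_{n_i}/a'_{n_i}\ge36\cdot4^i$.
- In case 2, $\beta_{n_i}\ge2c$.
- In case 3, there is $m_i\ge n_i$ such that
$$\Sigma_i=\sum_{k=n_i}^{m_i}\Big(\frac{a_k\sigma_k}{a_{n_i}+\dots+a_k}\Big)^q\ge2\kappa^2\,64^i,$$
and we then require $n_{i+1}>m_i$.

The exception in case 1 concerns $k=n_i$ with $i\ge1$. The cosine of the angle between $u=(2c,\epsilon_k)$ and $(0,1)$ is at least $2^{-i}/3$. As $x$ varies, the cosine of the angle between $x$ and $\operatorname{diag}(a'_k,a_k)x$ takes every value between $2\sqrt{a_ka_k'}/(a_k+a'_k)$ and $1$, and the lower endpoint is at most $2^{-i}/3$. Hence some orthogonal conjugate of this diagonal matrix sends $u$ to a positive multiple of $(0,1)$. We take this conjugate as $A_k$, and set $z_{k+1}=z_k+A_ku$.

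*The function.* Let $\eta_i=\min\big(1,\min_{k\ne n_i}(y_k-y_{n_i})^2\big)>0$. Choose a concave $C^\infty$ function $\psi_i$ with $\psi_i'=1$ on $(-\infty,1]$ and $\psi_i=0$ on $[1+\eta_i,\infty)$. Then $0\le\psi_i'\le1$, and $-2\le\psi_i\le0$ on $\mathbb R^+$. Define
$$g(x,y)=c\Big(6+\sum_{i\ge0}2^{-i}\psi_i\big(e^{y_{n_i}-y}\big)+\sum_{i\ge1}\psi_i\big((x-1)^2+(y-y_{n_i})^2\big)\Big).$$

Both sums are locally finite, and the terms of the second have disjoint supports. Differentiating and using $\psi_i''\le0$, we find
$$0\le g\le6c,\qquad\|\nabla g\|\le7c,\qquad\nabla^2g\preceq6cI.$$
For an increment $h$, the Taylor remainder is thus at most $\min(3c\|h\|^2,14c\|h\|)\le L\|h\|^q$. So H1a, b hold. By the choice of $\eta_i$,
$$-\nabla g(z_k)=\begin{cases}(2c,\epsilon_k)&\text{if }k\in\{n_1,n_2,\dots\},\\(0,\epsilon_k)&\text{otherwise.}\end{cases}$$

Start at $X_1=z_1$. It suffices to choose the errors so that, with probability at least $2/3$, we have $X_{n_i}=z_{n_i}$ for all $i$.

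*The errors.* In case 1, take $V_k=0$. In case 2, take $V_{n_i}=(2c,0)$ for $i\ge1$, and $V_k=0$ otherwise. In both cases $X_k=z_k$ for all $k$.

In case 3, for $n_i\le k\le m_i$, put
$$w_k=\lambda_i\Big(\frac{a_k\sigma_k}{a_{n_i}+\dots+a_k}\Big)^q,$$
where $\lambda_i>0$ is determined by $\prod_{k=n_i}^{m_i}(1+w_k)=4^i$. Then $\lambda_i\Sigma_i\le4^i$, so $2\kappa^216^i\lambda_i\le1$.

Take independent variables $\xi_k$, equal to $1+w_k$ with probability $1/(1+w_k)$ and to $0$ otherwise. Let $T_k$ be generated by those with index less than $k$. We have
$$E\xi_k=1,\qquad E|\xi_k-1|^q=\frac{w_k^q+w_k}{1+w_k}\le2w_k.$$

Write $Y_k=X_k-A_kG_k-z_{k+1}$. If $n_i\le k\le m_i$ and $X_{n_i}=z_{n_i}$, set
$$V_k=(1-\xi_k)A_k^{-1}Y_k,\qquad\text{so that}\qquad X_{k+1}-z_{k+1}=\xi_kY_k.$$
Otherwise set $V_k=0$. These errors are centred.

Since $\|Y_k\|\le\|X_k-z_k\|+a_k$, induction within a block that starts at $z_{n_i}$ gives $\|Y_k\|\le4^i(a_{n_i}+\dots+a_k)$. As $\|A_k^{-1}\|\le\kappa/a_k$, we get
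$$E[\|V_k\|^q\mid T_k]\le2\lambda_i\kappa^216^i\sigma_k^q\le\sigma_k^q.$$
So the process belongs to $\mathcal P$.

The probability that no $\xi_k$ vanishes in the $i$-th block is $4^{-i}$. With probability at least $1-\sum_{i\ge1}4^{-i}=2/3$, every block therefore contains a zero. If $X_{n_i}=z_{n_i}$ and $\xi_k=0$ in the $i$-th block, then $X_j=z_j$ for $k<j\le n_{i+1}$. By induction, $X_{n_i}=z_{n_i}$ for all $i$ on this event, and $\|G_{n_i}\|\ge2c$ for all $i\ge1$. ■

## 5 Corollary

The following condition on the steps is easy to check.

(H4e) $\sum a_n^q<\infty$. Moreover, there are a finite $C\ge1$ and a partition of the positive integers into intervals, both possibly random, such that $a_k\le Ca_n$ whenever $n\le k$ lie in the same interval, and the sum of the $a_k$ over each interval is at least $1/C$.

With a single interval, H4e covers all matrices whose norm lies between two positive multiples of $n^{-\alpha}$, for $1/q<\alpha\le1$. With several intervals, it allows restarts at which the step is multiplied by arbitrarily large factors. The eigenvectors may change freely at every step.

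**Corollary 7** *Assume H1a, b and H4a, b, c, d, e. Suppose that $b_n\to0$, that $\sum a_n\|b_n\|^2<\infty$, and that $E[\|V_n-b_n\|^q\mid T_n]\le\sigma(1+g(X_n))$ for a constant $\sigma$. Then $\nabla g(X_n)\to0$ a.s.*

**Proof.** H2 holds, so $g(X_n)$ is bounded by theorem 1(a), and $v_k=O(a_k^q)$. Fix $n$, and let $m\ge n$. Summing over the indices $k\ge m$ of the interval that contains $m$, we have
$$\sum_k\Big(\frac{a_k}{a_n+\dots+a_k}\Big)^q\le1+(Ca_m)^{q-1}\int_{a_m}^\infty t^{-q}\,dt=1+\frac{C^{q-1}}{q-1}.$$
Apply this with $m=n$, and then with $m$ the first index of the next interval, if there is one. All later indices together contribute at most $C^q\sum a_k^q$. Hence H5b holds, and theorem 1(b) applies. ■
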